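# The Price of Nesting in Reachability Analysis of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The tool DeepGO bounds the output of a deep neural network (DNN) over $n$ input dimensions by nesting one-dimensional Lipschitz searches. We ask how many network evaluations are lost by nesting, compared with the best black-box method for the same network. We first express the cost of the adaptive nested algorithm as an integral, and show that the algorithm is optimal, up to a factor $2^{O(n)}$, among nested schemes with the same order of dimensions. We then prove that, for Lipschitz constant $K$ and error tolerance $\epsilon$, the worst-case overhead is $(K/\epsilon)^{\gamma_n}$ up to a factor $2^{O(n)}$, where

$$\gamma_n=\max_{1\le r\le n}\ r\Big(\frac1{r+1}+\dots+\frac1n\Big)=\frac ne+O(1).$$

A ReLU network with $O(n^2)$ neurons forces this overhead even if every subproblem chooses its own order of dimensions. Finally, let the network be fixed, with optimal cost of order $\epsilon^{-d}$. The exponent of the nested cost is $d$ for piecewise-linear networks, at most $(2-2^{1-n})d$ for smooth networks, and at most $\sqrt{nd}$ in general. The second bound is attained, and the third is attained asymptotically.

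## 1 Introduction

Ruan, Huang and Kwiatkowska [1] reduce output range analysis and safety verification of a DNN to global optimisation of a Lipschitz function. Their algorithm accesses the network only by evaluating it. To handle several input dimensions it writes

$$\min_x w(x)=\min_{x_1}\cdots\min_{x_n}w(x_1,\dots,x_n),$$

applies Piyavskii's sawtooth method to every one-dimensional subproblem, and interleaves the subproblems adaptively.

This decomposition discards information. An evaluation constrains the network on a whole ball, but it enters only the sawtooth functions of the subproblems that requested it. A worst-case analysis cannot detect the loss, since every black-box method needs order $(K/\epsilon)^n$ evaluations on a constant function. We therefore compare methods on the same network, and call the ratio of their costs the *price of nesting*.

Theorem 1 gives the cost of nested optimisation on every network. Theorem 2 determines the worst-case price. Its exponent is $1/2$, $5/6$ and $7/6$ for $n=2,3,4$. For the eight input dimensions used in the MNIST experiments of [1], it gives networks on which $O(\epsilon^{-3})$ evaluations suffice but every nested scheme needs $\Omega(\epsilon^{-5.65})$.

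Theorem 3 treats a fixed network as $\epsilon\to0$. The algorithm never inspects the layers, yet the possible price depends on their types and their order. ReLU layers followed by smooth layers can at most double the exponent of the cost. One tanh layer followed by ReLU layers can multiply it by an arbitrarily large factor.

## 2 Related Works

**Nested Optimisation.** The one-dimensional method is due to Piyavskii [2] and Shubert [3]. The adaptive nested scheme was introduced by Gergel, Grishagin and Gergel [4] and developed in [5, 6]. It has been applied to feed-forward networks [1] and to neural control systems [7]. These works provide convergence results and experiments. We are not aware of an earlier instance-by-instance characterisation of the cost of a nested scheme.

**Certified Lipschitz Optimisation.** In one dimension, Hansen, Jaumard and Lu [8] characterise the optimal number of evaluations by an integral, and show that Piyavskii's method is within a constant factor of it. Building on [9], Bachoc, Cesari and Gerchinovitz [10] extend the integral to all dimensions up to a logarithmic factor, which Zhao [11] removes. These are the closest results to ours. They concern unrestricted algorithms and supply our benchmark, Lemma 1. Theorem 1 adapts their packing and covering arguments from balls to boxes with one scale for each level of nesting.

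## 3 Lipschitz Certificates for DNNs

As in [1], let $w=o\cdot f$ be a network $f$ followed by a Lipschitz function $o$ of its outputs. We seek $w^*=\min_X w$ on $X=[0,1]^n$; the maximum is symmetric. Throughout, $\|\cdot\|$ is the maximum norm.

The algorithm is given a constant $K$ larger than the best Lipschitz constant, say $K_{best}\le\theta K$ for a fixed $\theta\in(0,1)$. Dividing $w$ and $\epsilon$ by $K$, **we assume that $K=1$, that $w$ is $\theta$-Lipschitz, and that $0<\epsilon\le1$.** Put

$$g(x)=w(x)-w^*+\epsilon,\qquad g_k(x)=\min_{y\in[0,1]^{n-k}}g(x_1,\dots,x_k,y).$$

Each $g_k$ is a $\theta$-Lipschitz function of $x_1,\dots,x_k$, and

$$\epsilon\le g_1\le\dots\le g_n=g\le2 .$$

We will compare the two integrals

$$I=\int_X\frac{dx}{g(x)^n},\qquad J=\int_X\frac{dx}{g_1(x)g_2(x)\cdots g_n(x)}.$$

**Definition 1 (Certificate).** A finite set $\mathcal Y\subset X$ is a *certificate* if the envelope $\max_{y\in\mathcal Y}(w(y)-\|x-y\|)$ is at least $\min_{\mathcal Y}w-\epsilon$ for all $x\in X$. Let $N$ be the least size of a certificate.

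Both the envelope and $\max(w,\min_{\mathcal Y}w)$ are 1-Lipschitz and agree with $w$ on $\mathcal Y$. Hence every sound black-box method must evaluate a certificate before it can enclose $w^*$ in an interval of length $\epsilon$. The next lemma is known [9, 10, 11]. We include a proof to fix the constants.

**Lemma 1.** $\big(\frac{1-\theta}2\big)^nI\le N\le7^nI$. *The upper bound is achieved by the algorithm that repeatedly evaluates a minimiser of the envelope.*

*Proof.* For a certificate $\mathcal Y$, the balls with centres $y\in\mathcal Y$ and radii $g(y)$ cover $X$. On such a ball $g\ge(1-\theta)g(y)$, so the ball contributes at most $(2/(1-\theta))^n$ to $I$.

Suppose that the algorithm does not yet have a certificate and selects $x$, where the envelope has value $z$. Then $z\le w^*$ and $z<\min_{\mathcal Y}w-\epsilon$. Every earlier point $y$ satisfies $\|x-y\|\ge w(y)-z\ge g(y)/2$, and therefore also $g(x)\le3\|x-y\|$. So the open balls of radii $g(y)/6$ around the evaluated points are disjoint. Each meets $X$ in volume at least $(g(y)/6)^n$, and $g\le7g(y)/6$ on it. Each thus contributes at least $7^{-n}$ to $I$. ∎

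## 4 Problem Formulation

The state of a nested scheme is its tree of subproblems.

**Definition 2 (Nested Tree).** A *nested tree* has root $X$ at level 0. A node $P$ at level $k$ is a subset of $X$ obtained by fixing $k$ coordinates. If $k<n$, the node selects a free coordinate $i$ and a finite nonempty set $Y(P)\subset[0,1]$. Its children are $P_a=\{x\in P:x_i=a\}$ for $a\in Y(P)$. The leaves, at level $n$, are the evaluated points. The tree is *ordered* if each node at level $k<n$ selects coordinate $k+1$.

Let $u(P)$ be the least value of $w$ at a leaf below $P$. The minimum of the sawtooth function of an inner node is

$$z(P)=\min_{t\in[0,1]}\ \max_{a\in Y(P)}\big(u(P_a)-|t-a|\big).$$

The tree reports the bounds $u=u(X)$ and $l=\min_P z(P)$.

**Definition 3 (Nested Certificate).** A nested tree is a *nested certificate* if $u-l\le\epsilon$. Let $T$ be the least number of leaves of an ordered nested certificate, and $T_{\rm free}\le T$ the least number for any nested certificate.

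This asks only that no sawtooth promise an improvement of more than $\epsilon$ on the best value found anywhere. The trial points may be chosen with full knowledge of $w$.

For a leaf $y$, write $P^k(y)$ for its ancestor at level $k$, and $i_k=i_k(y)$ for the $k$-th coordinate fixed on its path.

**Lemma 2.** *Let $P$ be a node at level $k$ and let $x\in X$. There is a leaf $y$ below $P$ such that*

$$|x_{i_j}-y_{i_j}|\le u(P^j(y))-l\qquad\text{for all }j>k.$$

*Consequently every nested tree satisfies $l\le w^*\le u$.*

*Proof.* If a node $Q$ selects coordinate $i$, then $z(Q)\ge l$ provides a child $Q_a$ with $u(Q_a)-|x_i-a|\ge l$. Descend from $P$ through such children. For $P=X$ this gives $\|x-y\|\le w(y)-l$, and so $w(x)\ge l$. ∎

## 5 Nested Reachability with Guarantees

We make precise the adaptive algorithm described in [1, Section 5.2], keeping $K$ fixed. For consecutive elements $a<b$ of $Y(P)$, define the *characteristic*

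$$z(P;a,b)=\tfrac12\big(u(P_a)+u(P_b)-(b-a)\big).$$

Start from the ordered tree in which every $Y(P)$ is $\{0,1\}$, and repeat the following steps.

- Find the least characteristic $z^*=z(P;a,b)$ in the whole tree. Stop if $u-z^*\le\epsilon$.
- Add $c=\frac{a+b}2-\frac{u(P_b)-u(P_a)}2$ to $Y(P)$.
- Complete the subtree at $P_c$ using $Y=\{0,1\}$ at every new inner node, and evaluate its leaves.

Let $T_{\rm ad}$ be the number of evaluations made.

**Theorem 1.** *The algorithm terminates with a nested certificate, and*

$$\Big(\frac{1-\theta}2\Big)^nJ\ \le\ T\ \le\ T_{\rm ad}\ \le\ 7^nJ .$$

### 5.1 Convergence Analysis

*Proof of termination and the upper bounds.* On $[a,b]$, the sawtooth of $P$ is at least the average of $u(P_a)-(t-a)$ and $u(P_b)-(b-t)$, which is $z(P;a,b)$. By Lemma 2, $z^*\le l\le w^*$ at all times. In particular, the algorithm stops only with a nested certificate.

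Write $g(P)=\min_Pg$. We claim that consecutive elements $a<b$ of any $Y(P)$ always satisfy

$$b-a\ge\tfrac13\max\{g(P_a),g(P_b)\}.\tag{1}$$

This holds for the pair $0,1$, because $g\le2$. When $c$ is inserted, we have $z^*\le w^*$ and $z^*<u-\epsilon$. Hence

$$c-a=u(P_a)-z^*\ge\max\{\min_{P_a}w-w^*,\ \epsilon\}\ge g(P_a)/2 .$$

Likewise $b-c\ge g(P_b)/2$, so $a<c<b$. Lipschitz continuity gives $g(P_c)\le g(P_a)+(c-a)\le3(c-a)$, and similarly $g(P_c)\le3(b-c)$. This proves (1), which then holds for non-consecutive pairs as well.

Give each leaf $y$ the box

$$B(y)=\{x\in X:\ |x_k-y_k|<g_k(y)/6\ \text{ for all }k\}.$$

Applying (1) at the first coordinate where two leaves differ shows that these boxes are disjoint. The $k$-th side of $B(y)$ has length at least $g_k(y)/6$. On $B(y)$ we have

$$g_k(x)\le g_k(y)+\max_{j\le k}g_j(y)/6=\tfrac76\,g_k(y).$$

Each box therefore contributes at least $7^{-n}$ to $J$. So the tree never has more than $7^nJ$ leaves, while every iteration adds a leaf. ∎

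### 5.2 Optimality among Nested Schemes

**Lemma 3.** *Consider any nested tree with $l\ge w^*-\epsilon$. For a leaf $y$, put $\rho_k(y)=u(P^k(y))-w^*+\epsilon$ and*

$$C(y)=\{x\in X:\ |x_{i_k}-y_{i_k}|\le\rho_k(y)\ \text{ for all }k\}.$$

*These boxes cover $X$. Moreover, if $x'\in X$ agrees with a point of $C(y)$ in the coordinates $i_1,\dots,i_k$, then $g(x')\ge(1-\theta)\rho_k(y)$.*

*Proof.* The first claim is Lemma 2 at the root. For the second, apply Lemma 2 to $x'$ and $P^k(y)$, obtaining a leaf $y'$. In the $j$-th coordinate fixed on the path to $y'$, the points $x'$ and $y'$ differ by at most $\rho_j(y')$. For $j>k$ this is Lemma 2. For $j\le k$ it is the hypothesis, because $y$ and $y'$ share their first $k$ ancestors.

Every $\rho_j(y')$ is at most $g(y')$, so $\|x'-y'\|\le g(y')$. Hence $g(x')\ge(1-\theta)g(y')\ge(1-\theta)\rho_k(y)$. ∎

*Proof of the lower bound in Theorem 1.* A nested certificate has $l\ge u-\epsilon\ge w^*-\epsilon$. If it is ordered, Lemma 3 gives $g_k\ge(1-\theta)\rho_k(y)$ on $C(y)$. Each box of the cover thus contributes at most $(2/(1-\theta))^n$ to $J$. ∎

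## 6 The Price of Nesting

Let $r\ge1$ be the least integer with $\sum_{k=r+1}^n1/k\le1$. The sequence $a_j=j\sum_{k=j+1}^n1/k$ satisfies $a_j-a_{j-1}=\sum_{k=j}^n1/k-1$, so it is largest at $j=r$. Thus

$$\gamma_n=r\sum_{k=r+1}^n\frac1k .$$

Comparing the sum with $\ln(n/r)$ shows that both $r$ and $\gamma_n$ are $n/e+O(1)$. The same optimisation occurs in the secretary problem [12], where the optimal success probability with $n+1$ candidates is $(1+\gamma_n)/(n+1)$.

**Theorem 2.** *Every $w$ satisfies*

$$T_{\rm ad}\le\Big(\frac{42}{1-\theta}\Big)^n\epsilon^{-\gamma_n}N.$$

*Conversely, for every $n$ and $\epsilon$ there is a ReLU network with $O(n^2)$ neurons for which*

$$T_{\rm free}\ge\Big(\frac{\theta(1-\theta)}{56}\Big)^n\epsilon^{-\gamma_n}N.$$

### 6.1 Upper Bound

We first show that

$$\int_X g_k^{-k}\le3^nI\qquad(1\le k\le n).\tag{2}$$

Fix $p\in[0,1]^k$ and let $a=g_k(p)\le2$. Choose a cube of side $a/2$ in $[0,1]^{n-k}$ that contains a minimiser of $g(p,\cdot)$. On this cube $g(p,\cdot)\le3a/2$, so

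$$\int g(p,y)^{-n}\,dy\ge(a/2)^{n-k}(3a/2)^{-n}\ge3^{-n}a^{-k}.$$

Integrating over $p$ gives (2).

Now define the weights

$$\lambda_k=0\ \ (k<r),\qquad\lambda_r=1-\sum_{k>r}\frac1k,\qquad\lambda_k=\frac1k\ \ (k>r).$$

They sum to 1, and the choice of $r$ gives $0\le k\lambda_k\le1$ for all $k$. Also $\sum_k(1-k\lambda_k)=r(1-\lambda_r)=\gamma_n$. Since $g_k\ge\epsilon$,

$$\prod_kg_k^{-1}=\prod_kg_k^{-(1-k\lambda_k)}\prod_k\big(g_k^{-k}\big)^{\lambda_k}\le\epsilon^{-\gamma_n}\prod_k\big(g_k^{-k}\big)^{\lambda_k}.$$

Hölder's inequality and (2) yield $J\le3^n\epsilon^{-\gamma_n}I$. Theorem 1 and Lemma 1 now give the first claim. ∎

### 6.2 Lower Bound

**Construction of DNN.** Let $x_{(1)}\ge\dots\ge x_{(n)}$ be the sorted coordinates of $x$, and let $x_{(n+1)}=0$. Put

$$\delta_k=\epsilon^{\min\{1,\,r/k\}},\qquad\nu(x)=\min_{r\le k\le n}\max\{\delta_k,\ x_{(k+1)}\},\qquad w=\theta\nu .$$

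The function $\nu$ is 1-Lipschitz. The maximum and minimum of two numbers need a constant number of ReLU neurons. A sorting network with $n$ layers of comparators, followed by the displayed operations, therefore computes $w$ with $O(n^2)$ neurons. Since $\min\nu=\epsilon$, we have $g=\theta\nu+(1-\theta)\epsilon$, and so $\theta\nu\le g\le\nu$.

**Cost without Nesting.** We have $x_{(k+1)}=\min_{|U|=k}\max_{i\notin U}x_i$. Also, for $r\le k\le n$,

$$\int_{[0,1]^{n-k}}\frac{dy}{\max\{\delta_k,\|y\|\}^{n}}\le\delta_k^{-k}+(n-k)\int_{\delta_k}^\infty s^{-k-1}ds=\frac nk\,\epsilon^{-r}.$$

Summing over all sets $U$ with $|U|\ge r$ gives $I\le n(2/\theta)^n\epsilon^{-r}$. So the algorithm of Lemma 1 finds a certificate with at most $(28/\theta)^n\epsilon^{-r}$ evaluations.

**Cost with Nesting.** Take any nested certificate, a leaf $y$ and a level $k$. Let $x'$ agree with $y$ in the coordinates $i_1,\dots,i_k$ and be zero elsewhere. Then $x'$ has at most $k$ nonzero coordinates, so

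$$g(x')\le\nu(x')\le\delta_{\max\{k,r\}}=\delta_k.$$

Lemma 3 gives $\rho_k(y)\le\delta_k/(1-\theta)$. The boxes $C(y)$ cover a cube of volume 1, so

$$T_{\rm free}\ge\prod_{k=1}^n\frac{1-\theta}{2\delta_k}=\Big(\frac{1-\theta}2\Big)^n\epsilon^{-r-\gamma_n}.$$

Comparing the two costs proves the second claim. ∎

Theorem 2 also shows what is gained by interleaving the subproblems. The classical nested scheme solves each of them to tolerance $\epsilon$, starting from the endpoints. For $w=\theta\|x\|$, it spends at least $(2\epsilon)^{-(n-1)}$ evaluations on the constant slice $x_1=1$, although $N=O(\log(1/\epsilon))$. Interleaving thus lowers the exponent of the price from at least $n-1$ to exactly $\gamma_n$, and no nested scheme lowers it further.

## 7 Comparison of Layer Types

The biases of the network in Section 6.2 depend on $\epsilon$. We now fix $w$ and consider

$$d=\limsup_{\epsilon\to0}\frac{\log N}{\log(1/\epsilon)},\qquad d_{\rm nest}=\limsup_{\epsilon\to0}\frac{\log T_{\rm ad}}{\log(1/\epsilon)}.$$

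By Lemma 1 and Theorem 1, we may replace $N$ by $I$ and $T_{\rm ad}$ by $J$. In particular $d\le d_{\rm nest}$. In this section, implied constants may depend on $w$ and $n$, and logarithms are to base 2.

Call $w$ *piecewise smooth* if $X$ is a finite union of polytopes, on each of which $w$ agrees with a $C^2$ function on $\mathbb R^n$. Call it *piecewise linear* if these functions are affine. The logits of a network with ReLU and max pooling layers are piecewise linear. Following such layers by any number of sigmoid, tanh and softmax layers gives piecewise smooth outputs.

**Theorem 3.**

1. *If $w$ is piecewise linear, then $d_{\rm nest}=d$.*
2. *If $w$ is piecewise smooth, then $d_{\rm nest}\le(2-2^{1-n})d$. For every $n$, a tanh network with one hidden layer attains equality, with $d=1/2$.*
3. *Every $w$ satisfies $d_{\rm nest}\le\sqrt{nd}$. There is a sequence of networks, each with one tanh layer followed by ReLU layers, along which $d_{\rm nest}/\sqrt{nd}\to1$ and $d_{\rm nest}/d\to\infty$.*

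### 7.1 Upper Bounds

**Discretisation.** Partition $[0,1]$ into dyadic intervals of length $2^{-t}$, half-open except for the last. Write $[a]_t$ for the interval containing $a$. Let

$$S_t=\{x:\ w(x)-w^*\le2^{1-t}\},$$

and let $M_t$ be the number of dyadic cubes of side $2^{-t}$ that meet $S_t$. Since $I$ and $J$ are monotone in $\epsilon$, it suffices to consider $\epsilon=2^{-L}$.

We have $g\le4\epsilon$ on each cube counted by $M_L$. Conversely, every $x$ satisfies $2^{-t}\le g(x)\le2^{1-t}$ for some $0\le t\le L$, and then $x\in S_t$. Hence

$$4^{-n}M_L\le I\le\sum_{t=0}^LM_t.$$

It follows that $d=\limsup_t(\log M_t)/t$, which is the near-optimality dimension in the sense of [13]. In particular,

$$\log M_t\le dt+o(L)\quad\text{uniformly for }0\le t\le L.\tag{3}$$

For $x\in X$, let $t_k(x)$ be the least integer $t\ge0$ with $g_k(x)\ge2^{-t}$. There are at most $(L+1)^n$ profiles $L\ge t_1\ge\dots\ge t_n\ge0$. Fix the profile whose set of points $E$ contributes most to $J$, and put

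$$\mathcal B=\{([x_1]_{t_1},\dots,[x_n]_{t_n}):\ x\in E\}.$$

The part of $E$ inside each of these boxes contributes at most 1 to $J$, so

$$J\le(L+1)^n|\mathcal B|.\tag{4}$$

Since $g_k\le2^{1-t_k}$ on $E$, the projection $\pi_k$ onto the first $k$ coordinates satisfies

$$\pi_kE\subseteq\pi_kS_t\qquad\text{whenever }t\le t_k.\tag{5}$$

**General Networks.** We count with the chain rule for the entropy $H$, in the manner of Shearer's lemma [14]. Choose one point of $E$ from each box of $\mathcal B$, and let $\xi$ be uniform on the chosen points. Put

$$h_j=H\big([\xi_j]_{t_j}\ \big|\ [\xi_1]_{t_1},\dots,[\xi_{j-1}]_{t_{j-1}}\big).$$

Then $0\le h_j\le t_j$ and $\sum_jh_j=\log|\mathcal B|$.

Fix $1\le t\le t_1$, and let $k$ be the last index with $t_k\ge t$. By (5),

$$
\begin{aligned}
\log M_t&\ge H([\xi_1]_t,\dots,[\xi_k]_t)\\
&\ge\sum_{j\le k}H\big([\xi_j]_t\ \big|\ [\xi_1]_{t_1},\dots,[\xi_{j-1}]_{t_{j-1}}\big)\\
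&\ge\sum_{j:\,t_j\ge t}\big(h_j-(t_j-t)\big)_+ .
\end{aligned}
$$

The second step conditions on finer information. The third holds because dropping $t_j-t$ binary digits loses at most that much entropy.

Now sum over $t$. The index $j$ contributes $\sum_{s=0}^{t_j-1}(h_j-s)_+\ge h_j^2/2$, so (3) gives

$$\sum_jh_j^2\le2\sum_{t\le L}\log M_t\le(d+o(1))L^2.$$

By the Cauchy–Schwarz inequality, $\log|\mathcal B|\le(\sqrt{nd}+o(1))L$. With (4), this proves the inequality in part 3. ∎

**Piecewise Smooth and Piecewise Linear Networks.** For these networks, the nearly optimal inputs lie close to a few affine subspaces.

**Lemma 4.** *Let $w$ be piecewise smooth. There are a constant $C$ and a finite union $V$ of affine subspaces, each of dimension at most $2d$, such that*

$$\operatorname{dist}(x,V)\le C(w(x)-w^*)\qquad(x\in X).$$

*If $w$ is piecewise linear, the dimensions can be taken to be at most $d$.*

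*Proof.* By compactness, it suffices to find one subspace that works in a neighbourhood of a given point $p$ within a given polytope $\Pi$. If $w(p)>w^*$, take $\{p\}$.

Otherwise, let $\varphi$ be the $C^2$ function that equals $w$ on $\Pi$. The affine function $\Lambda(x)=\nabla\varphi(p)\cdot(x-p)$ is nonnegative on $\Pi$, and its zero set there is a face $F\ni p$. For some $c>0$, the inequality $\Lambda(x)\ge c\operatorname{dist}(x,F)$ holds at every vertex of $\Pi$. By convexity of the distance, it holds throughout $\Pi$.

Let $x\in\Pi$ be close to $p$, and let $x'$ be a nearest point of $F$, so that $\|x'-p\|\le2\|x-p\|$. By continuity of $\nabla\varphi$,

$$w(x)-w^*\ge\varphi(x)-\varphi(x')\ge\Lambda(x)-\tfrac c2\|x-x'\|\ge\tfrac c2\operatorname{dist}(x,F).$$

So the affine hull of $F$ works, and it remains to bound its dimension.

On $F$ we have $w-w^*=O(\|x-p\|^2)$. Hence $S_t$ contains a copy of $F$ shrunk about $p$ by a factor of order $2^{-t/2}$. This gives $M_t=\Omega(2^{t\dim F/2})$, and so $\dim F\le2d$. If $\varphi$ is affine, then $F\subseteq S_t$ for all $t$, and so $\dim F\le d$. ∎

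Let $m$ be the largest dimension of a subspace in $V$, and put $t_{n+1}=0$. For $1\le k\le n+1$, let $\mathcal B_k$ be the set of tuples $([x_j]_{\min\{t_j,t_k\}})_{j\le n}$ with $x\in E$. Then $\mathcal B_1=\mathcal B$ and $|\mathcal B_{n+1}|=1$.

Passing from $\mathcal B_{k+1}$ to $\mathcal B_k$ refines the first $k$ coordinates from a cube of side $2^{-t_{k+1}}$ to a subcube of side $2^{-t_k}$, and changes nothing else. By (5), the subcube meets $\pi_kS_{t_k}$, so there are at most $M_{t_k}$ choices. By Lemma 4, it also lies within distance $O(2^{-t_k})$ of $\pi_kV$, so there are $O(2^{m(t_k-t_{k+1})})$ choices. Therefore

$$\log|\mathcal B|\le\sum_{k=1}^n\min\{dt_k,\ m(t_k-t_{k+1})\}+o(L).\tag{6}$$

If $m\le d$, the sum is at most $dt_1\le dL$. With (4), this proves part 1.

If $m\le2d$, bound the $k$-th minimum by the average of its arguments with weights $2^{k-n}$ and $1-2^{k-n}$. This average is at most

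$$d\,\big[(2-2^{k-n})\,t_k-(2-2^{k+1-n})\,t_{k+1}\big].$$

These terms telescope to $(2-2^{1-n})dt_1$, which proves the inequality in part 2. ∎

### 7.2 Lower Bounds

Multiplying $w$ by a positive constant changes $I$ and $J$ only by bounded factors. So the networks below can be rescaled to be $\theta$-Lipschitz.

We use the following density theorem [15, Theorem 4.1]: for every $s$, the tanh networks with one hidden layer approximate every function in $C^s(\mathbb R^n)$, together with its derivatives up to order $s$, uniformly on compact sets.

The approximation can also be made to match finitely many of these derivatives exactly at finitely many points. Indeed, the vectors of such data realised by networks form a dense subspace of a finite-dimensional space, and hence the whole space. A small mismatch can thus be corrected by a small linear combination of finitely many fixed networks.

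**Construction of a Smooth DNN.** Let

$$Q_k(x)=x_k^2+\sum_{j<k}x_j+\sum_{j>k}(1-x_j),\qquad R=\prod_{k=1}^nQ_k .$$

On $X$, the function $Q_k$ vanishes at the corner $c_k$ that consists of $k$ zeros followed by ones, and $\|x-c_k\|^2\le Q_k(x)\le n$. At any point, at most one $Q_k$ is below $1/4$. Hence

$$R\asymp\min_kQ_k\ge\min_k\|x-c_k\|^2 .$$

Choose a tanh network $w$ that has the same values and gradients as $R$ at all $c_k$ and is sufficiently close to $R$ in $C^2(X)$. Taylor's theorem at the nearest $c_k$ gives $|w-R|\le R/2$. Thus $w^*=0$ and $w\asymp\min_kQ_k$.

The set $S_t$ lies in $n$ boxes, each with one side $O(2^{-t/2})$ and all other sides $O(2^{-t})$. Therefore $d\le1/2$.

Now let $0\le x_j\le\epsilon^{2^{-j}}$ for all $j$. Setting the coordinates after the $k$-th to 1 shows that

$$g_k(x)=O\Big(\epsilon+x_k^2+\sum_{j<k}x_j\Big)=O\big(\epsilon^{2^{1-k}}\big).$$

Integrating over this box gives

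$$J=\Omega\Big(\prod_k\epsilon^{2^{-k}-2^{1-k}}\Big)=\Omega\big(\epsilon^{-(1-2^{-n})}\big).$$

Together with the upper bound, this forces $d=1/2$ and $d_{\rm nest}=1-2^{-n}$, completing part 2. ∎

**Construction of a Mixed DNN.** For every integer $i\ge1$ there is a tanh network $\psi_i$ with one hidden layer such that

$$v^i/2\le\psi_i(v)\le2v^i\qquad(0\le v\le1).$$

To obtain it, take a network $\psi(v)=v^i+O(v^{i+1})$ and put $\psi_i(v)=\eta^{-i}\psi(\eta v)$ for small $\eta>0$.

Fix an integer $q\ge2$. The first input is $v$. It is followed by blocks of inputs $D_{q^3},D_{q^3-1},\dots,D_{q^2}$, in this order, where $|D_i|=i$. Thus $n=(1+o(1))q^6/2$ as $q\to\infty$. With all block indices ranging over $q^2,\dots,q^3$, define $w=\min_iW_i$, where

$$W_i=\psi_i(v)+\sum_{j\ge i}\sum_{a\in D_j}\mathrm{ReLU}\big(\tanh x_a-\psi_{j-q}(v)\big)+\sum_{j<i}\sum_{a\in D_j}\tanh x_a .$$

This is one tanh layer followed by ReLU layers, and $w^*=0$. Note that $x/2\le\tanh x\le x$ on $[0,1]$.

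Suppose that $W_i\le\delta$. Then $v=O(\delta^{1/i})$. An input in a block $D_{i+s}$ with $0\le s<q$ is $O(\delta^{1-(q-s)/i})$, and the inputs in all other blocks are $O(\delta)$. Counting cubes of side $\delta$, with $O(1/\delta)$ choices for $v$, gives

$$d\le1+\max_i\sum_{s=0}^{q-1}(i+s)\frac{q-s}i\le1+\frac{(q+1)^2}2,\tag{7}$$

because $(i+s)/i\le1+1/q$.

For the nested cost, let $\tau=\epsilon^{1/q^3}$ and consider the region

$$\tau/2\le v\le\tau,\qquad0\le x_a\le\psi_{j-q}(v)\quad(a\in D_j).$$

It lies in $X$ for small $\epsilon$. On it, $g_1\le\epsilon+\psi_{q^3}(v)=O(\epsilon)$. If the $k$-th input belongs to $D_i$, setting all later inputs to zero gives $W_i=\psi_i(v)$, and so $g_k=O(\tau^i)$. That input ranges over an interval of length $\Omega(\tau^{i-q})$. Therefore

$$J=\Omega\big((\tau/\epsilon)\,\tau^{-q(n-1)}\big),\qquad d_{\rm nest}\ge\frac{n-1}{q^2}=(1+o(1))\frac{q^4}2 .$$

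By (7), $\sqrt{nd}\le(1+o(1))q^4/2$ and $d=O(q^2)$. This completes part 3. ∎

## 8 Conclusion

We have determined, network by network, the cost of the adaptive nested optimisation behind DeepGO. Its rule for choosing trial points is optimal up to a factor independent of $\epsilon$. The decomposition itself can cost a factor $(K/\epsilon)^{n/e+O(1)}$, which no reordering of the dimensions avoids. For a fixed network, nesting preserves the exponent of the cost for ReLU logits, less than doubles it when smooth layers follow, and in general raises it at most to its geometric mean with the input dimension.

All results count evaluations under a valid, fixed Lipschitz constant, so they do not cover heuristic estimates of that constant. The examples in Theorem 3 use a prescribed order of the inputs. We leave open how much a fixed network can gain from the best order.
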